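# Dyadic Tracking: Near-Optimal Communication for Decentralized Learning on Heterogeneous Data over Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking methods make decentralized learning insensitive to data heterogeneity, but they send whole vectors over every link in every round. Existing lower bounds do not say how much of this traffic a given network needs. In this paper, we determine, for every network and up to polylogarithmic factors, which per-link bit budgets suffice to train a high-dimensional model. For non-convex objectives, the answer is an $\ell_2$ inequality over families of disjoint node sets. For strongly convex objectives, it is one isoperimetric inequality per cut. In the non-convex case, we also determine the optimal total number of bits on every graph. The lower bounds hold for arbitrary randomized protocols with unlimited local computation. The upper bounds are attained by Dyadic Tracking, which tracks the gradient, and in the strongly convex case applies momentum, on all dyadic time scales at once. As a consequence, a square torus with $N$ nodes needs essentially no more communication than the complete graph, whereas another graph with the same order of diameter and spectral gap needs about $N^{1/4}$ times more.

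## 1 Introduction

Decentralized learning trains a model on data that stay at the nodes of a network. Its two main difficulties are that the nodes hold different data and that communication is expensive.

Tracking addresses the first difficulty. Gradient Tracking (Di Lorenzo & Scutari, 2016) and Momentum Tracking (Takezawa et al., 2023) converge without a bound on data heterogeneity. Later methods improved the dependence on the spectral gap (Huang et al., 2024).

The second difficulty is less well understood. Tight lower bounds mostly count rounds, restrict how iterates are formed, and hold on selected graphs. Bounds that count bits apply to all algorithms, but they miss the dependence on the number of gradient steps. Neither kind answers the question faced by a network designer: *given this graph, how many bits must each link carry?*

In this work, we answer that question for every graph, up to polylogarithmic factors. We propose **Dyadic Tracking** and prove that, in high dimension, it nearly fits within any link budgets that suffice for some protocol. Table 1 compares our lower bounds with earlier ones.

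**Table 1:** Comparison of lower bounds. "Tight" refers to the dependence on the condition number or on $L\Delta/\varepsilon^2$.

| | Bits | Any protocol | Every graph | Stationary points | Tight |
|---|:-:|:-:|:-:|:-:|:-:|
| Tsitsiklis & Luo (1987); Korhonen & Alistarh (2021) | ✓ | ✓ | | | |
| Arjevani & Shamir (2015) | | | | | ✓ |
| Lu & De Sa (2021); Yuan et al. (2022) | | | | ✓ | ✓ |
| Tyurin & Richtárik (2024) | | | ✓ | ✓ | ✓ |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

## 2 Preliminaries and Related Work

### 2.1 Decentralized Learning

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes. Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1N\sum_if_i$. For $S\subseteq V$, let $\nu(S)=|S|/N$, and let $\partial S$ be the set of links leaving $S$.

Lu & De Sa (2021) and Yuan et al. (2022) found nearly optimal round complexities in terms of the spectral gap. Tyurin & Richtárik (2024) and Tyurin (2026) studied wall-clock time on general networks under delays and bandwidth limits. We study a different resource: the traffic on each link.

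### 2.2 Tracking and Momentum

Our estimator descends from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Its binary-tree schedule has been used in private optimization (Asi et al., 2021), and carrying the model on a token is classical (Johansson et al., 2009). Our momentum rule draws on negative momentum (Allen-Zhu, 2017), gradient sliding (Lan, 2016), and primal-dual extrapolation (Lan & Zhou, 2018). The new elements are sampling probabilities adapted to the cuts of the graph and a momentum rule that acts on all scales together.

### 2.3 Communication Complexity

Tsitsiklis & Luo (1987) proved that two nodes need $\Omega(d\log(1/\varepsilon))$ bits for convex minimization with deterministic protocols. Korhonen & Alistarh (2021) treated $N$ nodes and randomized protocols, and left the dependence on the condition number open. Vempala et al. (2020) and Ghadiri et al. (2024) studied regression and linear programming. Chattopadhyay et al. (2014) obtained topology-dependent bounds for discrete problems by averaging over cuts, an idea that we also use.

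## 3 Proposed Method

### 3.1 Setup

**Assumption 1.** $f(0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Each node can draw independent unbiased gradients with variance at most $\sigma^2$.

Data heterogeneity is unrestricted. The **non-convex task** is to find $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$. We write $T=L\Delta/\varepsilon^2\ge1$.

In the **strongly convex task**, every $f_i$ is also $\mu$-strongly convex, $\sigma=0$, and we require $f(\hat x)-f^\star\le\delta\Delta$. We write $\kappa=L/\mu$.

In a *protocol*, the nodes know $G$ and the parameters, and they share a random string. At the start, and on receiving a message, a node may send messages to its neighbors. A message is a self-delimiting bit string that names its link. The messages sent and the output do not depend on delivery delays, so silence carries no information. Node 1 must output a valid $\hat x$ with probability at least $2/3$. In the lower bounds, node $i$ knows all of $f_i$ and may perform any measurable computation.

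Integer budgets $B=(B_e)_{e\in E}$ are **feasible** if some protocol never sends more than $B_e$ bits over any link $e$. Define

$$B(S)=\sum_{e\in\partial S}B_e,\qquad B_{\min}=\min_{\emptyset\ne S\ne V}B(S).$$

The symbols $c,C$ denote positive universal constants. "Polylogarithmic" and $\tilde O$ refer to $NdT$ or $Nd\kappa/\delta$, according to the task.

### 3.2 Dyadic Tracking

For $t\ge1$, let $m_t$ be the largest power of two dividing $t$, and let $t^-=t-m_t$. The batch $I_t$ contains each node $i$ independently with probability $p_{i,t}$. The gradient is tracked by

$$g_0=\frac1N\sum_i\nabla f_i(x_0),\qquad g_t=g_{t^-}+\frac1N\sum_{i\in I_t}\frac{\nabla f_i(x_t)-\nabla f_i(x_{t^-})}{p_{i,t}}.\tag{1}$$

Let $\mathcal A(t)=\{t,t^-,t^{--},\dots\}\setminus\{0\}$. Equivalently, $s\in\mathcal A(t)$ if and only if $s\le t<s+m_s$.

A run of $R$ steps needs only the data attached to $\mathcal A(t)\cup\{0\}$ and a few further vectors. These $O(\log R)$ vectors form a *token*, which starts at node 1, visits each batch in turn, and returns.

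**Non-convex rule.** Given a family $\mathcal F$ of node sets with rates $r_S>0$, use

$$p_{i,t}=\min\Big(\{1\}\cup\Big\{\frac{m_tr_S}{|S|}:i\in S\in\mathcal F,\ m_tr_S<1\Big\}\Big),\qquad x_{t+1}=x_t-\eta\frac{g_t}{\|g_t\|},\tag{2}$$

with $x_0=0$ and $0/0=0$. The output is uniform among $x_0,\dots,x_{R-1}$.

**Strongly convex rule.** Let $R=2^J-1$ and $p_{i,t}=\min\{1,m_t^2/N\}$. A pair $(u,t)$ *covers* $\theta$ if $u<\theta\le t$. Define weights $a_{ut}$ and $b_{ut}$ as follows.

1. Give $a$-weight 1 to every pair $(t^-,t)$.
2. Give $b$-weight $1/m_s$ to every pair $(s-1,t)$ with $s\in\mathcal A(t)$.
3. For each $\theta\in\{1,\dots,R\}$, increase $a_{\theta-1,\theta}$ and $b_{\theta-1,\theta}$ until the weight of each kind covering $\theta$ equals $J+1$.

Each of the $J$ scales contributes at most 1 to a cover in steps 1 and 2, so step 3 adds at least 1. With $z_{-1}=z_0=x_0$, $\alpha=2\sqrt\kappa$, and $\beta=\sqrt{\mu L}$, the updates are

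$$x_t=\frac{2z_{t-1}-z_{t-2}+\alpha\sum_ua_{ut}x_u}{1+\alpha\sum_ua_{ut}},\qquad z_t=\frac{\sum_ub_{ut}z_u-g_t/\beta}{\sum_ub_{ut}}.\tag{3}$$

The method starts at 0 and is repeatedly restarted from a uniformly chosen point among $x_1,\dots,x_R$.

### 3.3 Communication Analysis

All proofs are in the appendices. Define

$$\Phi(B)=\max\Big(\sum_j\frac{\nu(S_j)^2}{B(S_j)^2}\Big)^{1/2},$$

where the maximum is over families of disjoint nonempty sets with $|S_j|\le N/2$.

**Theorem 1 (non-convex budgets).** *The following hold on every graph.*

*(a) If $T\ge C$, $d\ge CT\log(NT)$, and $B$ is feasible, then*
$$B_{\min}\ge cd\quad\text{and}\quad\Phi(B)\le\frac{C\log N}{dT}.$$

*(b) If $B_{\min}\ge d$ and $\Phi(B)\le1/(dT)$, then Dyadic Tracking succeeds within a polylogarithmic multiple of $B$. Each node draws $\tilde O(T+T\sigma^2/(N\varepsilon^2))$ stochastic gradients in expectation.*

A protocol could also decide where to spend its bits after seeing the data. The next theorem allows this. Define

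$$\Gamma(G)=\max\frac{D\,k^{3/2}s}{N},$$

where the maximum is over families of $k\ge2$ node sets, each of size at least $s$, at pairwise distance at least $D\ge1$.

**Theorem 2 (total communication).** *Let $T\ge C\sqrt N$ and $d\ge CT\log(NT)$. On every graph, the optimal worst-case total number of bits for the non-convex task is $\Omega(dT\,\Gamma(G))$ and $\tilde O(dT\,\Gamma(G))$.*

**Theorem 3 (strongly convex budgets).** *Let $\Lambda(S)=d\,(1+\sqrt{\kappa\nu(S)})$. The following hold on every graph.*

*(a) If $\delta\le10^{-4}/\kappa$, $d\ge C\kappa^{10}$, and $B$ is feasible, then $B(S)\ge c\Lambda(S)$ whenever $0<|S|\le N/2$. This holds even for quadratics.*

*(b) If $B(S)\ge\Lambda(S)$ for all such $S$, then Dyadic Tracking succeeds within a polylogarithmic multiple of $B$.*

**Remark 1.** The upper bounds hold in every dimension. They do not depend on data heterogeneity, even at the initial point or inside a logarithm.

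### 3.4 Discussion

**Comparison with Momentum Tracking:** With spectral gap $p$, the guarantee of Takezawa et al. (2023) calls for at least order $T/p^2$ rounds on every link. Round-optimal gossip methods use about $T/\sqrt p$ rounds when $\sigma=0$. On a square torus, the latter amounts to $N^{3/2}dT$ transmitted numbers, whereas the optimum is $\tilde\Theta(\sqrt N\,dT)$ bits.

**Comparison of the Two Tasks:** In the strongly convex case, momentum meets the requirements of all cuts simultaneously. In the non-convex case, cuts compete. On a star, any one leaf can be served with $\tilde O(d+dT/N)$ bits, but a budget common to all leaves must be $\tilde\Omega(dT/\sqrt N)$.

**Limitations:** The theorems concern traffic, not latency, and the token moves sequentially. The lower bounds need a large dimension. We have not optimized the logarithmic factors or run experiments.

## 4 Results with Various Network Topologies

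Singletons give $\Gamma\ge\sqrt N$. Since $ks\le N$, each family contributes at most $D\sqrt k$, and $k$ is at most the number of disjoint balls of radius below $D/2$. This gives the upper estimates in Table 2. The remaining lower estimates use opposite quarters of the ring and the outer halves of the spider's legs.

**Table 2:** Optimal total bits under the assumptions of Theorem 2, up to polylogarithmic factors.

| Graph | Diameter | Spectral gap | Total bits |
|---|:-:|:-:|:-:|
| Complete graph | $1$ | $1$ | $\sqrt N\,dT$ |
| Square torus | $\sqrt N$ | $1/N$ | $\sqrt N\,dT$ |
| Spider ($\sqrt N$ legs of length $\sqrt N$) | $\sqrt N$ | $1/N$ | $N^{3/4}dT$ |
| Ring | $N$ | $1/N^2$ | $N\,dT$ |

Thus four neighbors per node already give nearly optimal total communication. The diameter and spectral gap together do not determine the cost.

## 5 Conclusion

We characterized the link budgets that permit decentralized learning on heterogeneous data, on every network and up to polylogarithmic factors. Dyadic Tracking attains them for both non-convex and strongly convex objectives. The joint trade-off between traffic and latency is left for future work.

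## A Preliminaries for the Proofs

Notation introduced in an appendix is local to it.

### A.1 Technical Lemmas

**Lemma 1** (Räcke, 2002; Räcke et al., 2014). *Every connected graph with capacities $B_e>0$ has a chain of $O(\log N)$ successively finer partitions with the following property. Any pairwise demands whose total across $\partial S$ is at most $B(S)$ for every part $S$ can be routed fractionally with load $O(\log^4N)B_e$ on each link.*

**Lemma 2** (Razborov, 1992). *Two parties hold $m$-subsets of a $4m$-set that share at most one element. Deciding whether they intersect, with error $1/3$, requires $\Omega(m)$ bits.*

**Lemma 3** (Erdős & Rado, 1960). *Any family of more than $\tau!\,p^\tau$ sets of size $\tau$ contains a sunflower of $p+1$ sets, that is, sets whose pairwise intersections all coincide.*

**Lemma 4** (sharp Young inequality; Beckner, 1975). *For $k\ge2$ functions on $\mathbb R^M$,*
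$$\|\psi_1*\dots*\psi_k\|_\infty\le(e/k)^{M/2}\prod_i\|\psi_i\|_{k/(k-1)}.$$

### A.2 Proof Sketch

If the token enters $S$ at rate $r_S$, then $S$ contributes order $\nu(S)^2/r_S^2$ to the normalized variance of (1). Summing these contributions produces $\Phi$, and Lemma 1 turns visits into link loads.

For the converse, we build a smooth function with many stages. In each stage, $k$ groups must approximately add $k$ vectors. One $\Theta(d)$-dimensional register is reused by all stages, and a finished stage leaves only a short certificate. The strongly convex converse shows that a cut needs $\Omega(d)$ bits per step of a Krylov sequence.

## B Proof of the Upper Bounds

### B.1 Useful Lemmas

Let $\xi_t$ be the increment in (1) minus $\nabla f(x_t)-\nabla f(x_{t^-})$. These are martingale differences, and

$$g_t-\nabla f(x_t)=\sum_{s\in\mathcal A(t)}\xi_s,\qquad\mathbb E_t\|\xi_t\|^2=\frac1{N^2}\sum_i\Big(\frac1{p_{i,t}}-1\Big)\|\nabla f_i(x_t)-\nabla f_i(x_{t^-})\|^2,\tag{4}$$

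where $\mathbb E_t$ conditions on the past.

*Finite precision.* In units where $L=\Delta=1$, we round every summand and iterate to a fixed-point grid. All rounding errors can be kept below any prescribed inverse polynomial $\iota$. Running sums are stored modulo a large polynomial, so only completed sums must lie in range, however large the individual gradients are.

We analyze the method with unbounded range. The proofs below give polynomial second moments for all iterates and completed sums. By Markov's inequality, words of logarithmic length alter the run with probability at most $0.01$. The token therefore has $\tilde O(d)$ bits.

**Lemma 5.** *If $\sum_{S\in\mathcal F}\nu(S)^2/r_S^2\le1$, then rule (2) with $\eta=\varepsilon/(130L)$ and $R=\lceil2600T\rceil$ fails with probability at most $1/5$. It satisfies the sample bound of Theorem 1, and $\Pr[I_t\cap S\ne\emptyset]\le m_tr_S$ for $S\in\mathcal F$.*

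*Proof.* The last claim is trivial if $m_tr_S\ge1$ and is a union bound otherwise.

Round each step toward zero, with error at most $\eta/2$. Then $\|x_t-x_{t^-}\|\le\eta m_t$, and (4) gives

$$\mathbb E\|\xi_t\|^2\le L^2\eta^2\sum_{S:\,m_tr_S<1}\frac{m_t\nu(S)^2}{r_S}.$$

The numbers $m_s$, $s\in\mathcal A(t)$, are distinct powers of two. Those below $1/r_S$ sum to at most $2/r_S$. Hence the total variance is at most $2L^2\eta^2$.

With noise, let $J=\lceil\log_2(R+1)\rceil$ and $p_{i,0}=1$. Estimate each gradient used at step $t$ from $\lceil(J+1)\sigma^2/(Np_{i,t}L^2\eta^2)\rceil$ fresh samples. This gives the stated sample bound. It adds variance at most $2L^2\eta^2/(J+1)$ to $g_0$ and to each $\xi_s$. Including rounding, $\mathbb E\|g_t-\nabla f(x_t)\|\le3L\eta$.

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|+2\eta\|g_t-\nabla f(x_t)\|+\tfrac{L\eta^2}2.$$

Thus $\mathbb E\|\nabla f(\hat x)\|\le2\Delta/(\eta R)+13L\eta\le\varepsilon/5$. Markov's inequality completes the proof. ∎

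**Lemma 6.** *Let $J$ be minimal with $2^J-1\ge16(J+1)\sqrt\kappa$. After $\lceil\log_2(10/\delta)\rceil$ runs, rule (3) fails with probability at most $1/5$. Moreover, $\Pr[I_t\cap S\ne\emptyset]\le m_t\sqrt{\nu(S)}$ for every $S$.*

*Proof.* The last claim follows from $\min\{1,m_t^2\nu\}\le m_t\sqrt\nu$.

Write $\nabla_t=\nabla f(x_t)$, $\Delta_t=f(x_t)-f^\star$, $v_t=z_t-z_{t-1}$, and
$$D_{ut}=f(x_u)-f(x_t)-\langle\nabla_t,x_u-x_t\rangle.$$
Smoothness and convexity give $\frac1N\sum_i\|\nabla f_i(x_u)-\nabla f_i(x_t)\|^2\le2LD_{ut}$.

Every $\theta$ is covered by weight $J+1$. Hence $\sum_{u,t}a_{ut}(\psi_t-\psi_u)=(J+1)(\psi_R-\psi_0)$ for any sequence $\psi$, and likewise for $b$.

By convexity and (3),
$$\Delta_t\le\langle\nabla_t,z_{t-1}+v_{t-1}-x^\star\rangle-\alpha\sum_ua_{ut}(\Delta_t-\Delta_u+D_{ut}).$$
Summing over $t$ gives

$$\sum_t\Delta_t+\alpha(J+1)(\Delta_R-\Delta_0)+\alpha\sum_t(D_{t^-,t}+D_{t-1,t})\le\sum_t\langle\nabla_t,z_{t-1}+v_{t-1}-x^\star\rangle.\tag{5}$$

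We split the right side into three sums. First, $g_t=\beta\sum_ub_{ut}(z_u-z_t)$, so the three-point identity gives

$$\sum_t\langle g_t,z_t-x^\star\rangle\le\frac{\beta(J+1)}2\|x_0-x^\star\|^2-\frac\beta2\sum_t\|v_t\|^2-Q,$$
$$\text{where }Q=\sum_t\sum_{s\in\mathcal A(t)}\frac\beta{2m_s}\|z_t-z_{s-1}\|^2.$$

Second, summation by parts and $\|\nabla_R\|^2\le2L\Delta_R$ give

$$\sum_t\langle\nabla_t,v_{t-1}-v_t\rangle\le\frac\beta4\sum_t\|v_t\|^2+\frac{2L}\beta\Big(\sum_tD_{t-1,t}+\Delta_R\Big).$$

Third, $z_{s-1}$ is determined before $\xi_s$ is drawn, and (4) gives $\mathbb E\|\xi_s\|^2\le2L\,\mathbb ED_{s^-,s}/m_s^2$. Therefore

$$\mathbb E\sum_t\langle\nabla_t-g_t,z_t-x^\star\rangle=-\mathbb E\sum_t\sum_{s\in\mathcal A(t)}\langle\xi_s,z_t-z_{s-1}\rangle\le\mathbb EQ+\frac L\beta\sum_s\mathbb ED_{s^-,s}.$$

Insert these bounds into (5). Using $\alpha=2L/\beta$ and $\|x_0-x^\star\|^2\le2\Delta_0/\mu$, we get

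$$\mathbb EY\le3(J+1)\sqrt\kappa\,\Delta_0,\qquad Y=\sum_t\Delta_t+\frac\beta4\sum_t\|v_t\|^2.$$

Rounding adds at most $\iota\sum_t(\|\nabla_t\|+\|z_t-x^\star\|)$ to the right side. We have $\|\nabla_t\|^2\le2L\Delta_t$ and $\|z_t-x^\star\|\le\sqrt{2\Delta_0/\mu}+\sum_s\|v_s\|$. By Young's inequality, the added term is at most $Y/2+\Delta_0+\mathrm{poly}(\kappa)\iota^2$.

For small enough $\iota$, a run therefore turns a gap $\Delta_0$ into an expected gap at most $\Delta_0/2+\delta\Delta/100$. The final expected gap is at most $0.12\,\delta\Delta$. ∎

### B.2 Main Proof

*Proof of Theorems 1(b) and 3(b).* Apply Lemma 1 to the links with $B_e\ge1$, obtaining $h=O(\log N)$ partitions. Let $\mathcal F$ contain the smaller side of each cut defined by a proper part.

Each partition has at most one part larger than $N/2$, so $\sum_{S\in\mathcal F}\nu(S)^2/B(S)^2\le2h\Phi(B)^2$. In the non-convex case, Lemma 5 thus applies with $r_S=\sqrt{2h}\,B(S)/(dT)$. In the strongly convex case, put $r_S=\sqrt{\nu(S)}$.

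The batches are independent, and $\sum_{t\le R}m_t\le R(1+\log_2R)$. By a Chernoff bound, with probability $0.99$ every $S\in\mathcal F$ meets $\tilde O(1+Rr_S)=\tilde O(B(S)/d)$ batches.

Order the nodes so that every part is an interval, and visit each batch in this order. The token enters $S\in\mathcal F$ at most twice per batch meeting $S$. Its hops therefore create a demand of $\tilde O(B(S))$ bits across $\partial S$. Lemma 1 routes all hops with load $\tilde O(B_e)$.

Split each hop into labelled packets of logarithmic size, and let each packet independently choose a path according to this flow. Every link used has $B_e\ge1$, so another Chernoff bound keeps all loads at $\tilde O(B_e)$ with probability $0.99$.

The schedule depends only on the shared string, and the nodes abort at the outset if it exceeds the budgets. The total failure probability is below $1/3$. ∎

*Proof of the upper bound in Theorem 2.* Let $\mathcal P_0$ be the partition into singletons, each its own core. For $1\le a\le\lceil\log_2N\rceil$, build $\mathcal P_a$ by ball growing (Awerbuch, 1985).

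Pick an unassigned node, and let $U_j$ be the unassigned nodes within distance $j2^a$ of it. For the first $j$ with $|U_{j+1}|\le2|U_j|$, make $U_{j+1}$ a part with core $U_j$, and repeat. Parts have diameter $O(2^a\log N)$ in $G$, and cores are at distance at least $2^a$. The last partition is $\{V\}$.

Let $\mathcal F_a$ be $\mathcal P_a$ without one largest part. Group its parts by size into classes $[s,2s)$. There are $H=O(\log^2N)$ classes over all $a$.

If a class has $k$ parts, their cores and the core of the removed part show that $2^ak^{3/2}s/(2N)\le\Gamma$. Give these parts the rates $r_S=\sqrt{Hk}\,\nu(S)$. Then Lemma 5 applies, and
$$\sum_a\sum_{S\in\mathcal F_a}2^ar_S=\tilde O(\Gamma).$$

For $X\subseteq V$, let $n_u$ be the number of components obtained by joining points of $X$ at distance at most $u$. A minimum spanning tree of $X$ in the graph metric has length

$$\int_0^\infty(n_u-1)\,du\le\sum_aO(2^a\log N)\,\#\{S\in\mathcal F_a:S\cap X\ne\emptyset\}.$$

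Let $X$ be a nonempty batch together with the token's position, and walk around this tree. Each batch is charged at most twice, and the initial sweep and final return cost $\tilde O(N)$. The expected walk length is $\tilde O(N+T\Gamma)=\tilde O(T\Gamma)$. Abort if the schedule exceeds 100 times this bound. ∎

## C Proof of the Non-Convex Lower Bounds

### C.1 Useful Lemmas

Suppose $V$ is divided among $k+1$ players and $b$ bits pass between parts. The players can simulate the protocol on a shared blackboard with at most $3b+k+1$ bits. A player runs its nodes until no internal message is pending, then posts its outgoing messages with continuation and end markers. Posted messages are processed in order.

**Lemma 7.** *Under the hypotheses of Theorem 1(a) or 3(a), $B_{\min}\ge cd$.*

*Proof.* Give every node $\frac L2\|x\|^2$. Add $-N\langle a,x\rangle$ at one node across the cut from node 1, where $\|a\|\le\sqrt{2L\Delta}$. This ball contains $2^d$ points at pairwise distance greater than half its radius. For $T\ge8$ or $\delta\le1/16$, a valid output identifies $a$ among them, which takes $\Omega(d)$ bits. ∎

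We next define a discrete problem. Fix integers $k,\tau,n\ge1$, and put $b=kn\tau$. Let $\ell=\lceil\log_2(C_0\tau b)\rceil$ for a large constant $C_0$, and assume $\ell\tau\le n/4$.

Let $\varrho=e^{-10}/4$. By a volume argument, the unit balls of $\mathbb R^n$ and $\mathbb R^\ell$ contain sets $\mathcal Z$ and $\Sigma$ with pairwise distances above $4\varrho$, where $|\mathcal Z|\ge e^{10n}$ and $|\Sigma|=2^\ell$.

The distribution $\mathbb P$ draws the following independently for each stage $t\le\tau$:

- a uniform $z_t\in\mathcal Z$;
- shares $u_{1,t},\dots,u_{k,t}\sim\mathcal N(0,I/n)$, conditioned on $k^{-1/2}\sum_iu_{i,t}=z_t$;
- uniform sets $P_t,Q_t\subset\Sigma$ of size $|\Sigma|/4$ with exactly one common element $c_t$;
- a uniform table $h_t:\mathcal Z\to\Sigma$, conditioned on $h_t(z_t)=c_t$.

Player $i\in\{1,\dots,k\}$ holds $P$ and $u_i$. Player 0 holds $Q$ and $h$.

**Lemma 8.** *A blackboard protocol with at most $b$ bits announces $(c_1,\dots,c_\tau)$ with probability at most $1/4$.*

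*Proof.* The use of Lemma 4 follows Bobkov & Chistyakov (2014). Sunflowers were used in lifting by Lovett et al. (2022).

We may assume that the protocol is deterministic. Fix $P,Q$ and a transcript. The inputs producing it form a product $\mathcal U\times\mathcal H$, where $\mathcal U=\prod_i\mathcal U_i$.

*Step 1: shares.* Let $\gamma$ be the unconditioned law of the shares and $\gamma_z$ their law given $z=(z_t)$. We claim that

$$\gamma_z(\mathcal U)\le e^{n\tau}\gamma(\mathcal U)^{1-1/k}.\tag{6}$$

For $k=1$ this is trivial, with $0^0=1$. Otherwise rescale to the standard Gaussian density $\varphi$ on $\mathbb R^M$, where $M=n\tau$, so that $\|z\|^2\le M$. Then

$$\gamma_z(\mathcal U)=\frac{(\varphi1_{\mathcal U_1}*\dots*\varphi1_{\mathcal U_k})(\sqrt kz)}{(2\pi k)^{-M/2}e^{-\|z\|^2/2}}.$$

Apply Lemma 4 and $\|\varphi1_{\mathcal U_i}\|_{k/(k-1)}\le\|\varphi\|_\infty^{1/k}(\int_{\mathcal U_i}\varphi)^{1-1/k}$ to obtain (6).

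*Step 2: two negligible cases.* For uniform tables $h$ and $I\subseteq[\tau]$, define
$$\lambda_I(z)=\Pr[h\in\mathcal H\mid h_t(z_t)=c_t\text{ for }t\in I].$$
Write $\lambda=\lambda_{[\tau]}$ and $\lambda_{-t}=\lambda_{[\tau]\setminus\{t\}}$. Given $P,Q$, the joint probability of the transcript and $z$ is $|\mathcal Z|^{-\tau}\gamma_z(\mathcal U)\lambda(z)$.

There are at most $2^b$ transcripts. The event $\lambda(z)<2^{-b}/20$ thus has probability at most $1/20$.

Let $\mathbb P_t$ omit the conditioning on $h_t$. Under $\mathbb P_t$, the pair $(P_t,Q_t)$ is independent of all other inputs, and $c_t$ is found with probability at most $1/(40\tau)$. Otherwise, two parties could randomly permute an instance of Lemma 2, sample the other inputs publicly, run the protocol, and verify its answer. Repeating this $O(\tau)$ times would cost $O(\tau b)$ bits, contradicting Lemma 2 for large $C_0$.

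Consequently, the protocol succeeds with $\lambda(z)\le2\lambda_{-t}(z)$ for some $t$ with probability at most $1/20$.

*Step 3: counting the rest.* Call $z$ *critical* if $\lambda(z)\ge2^{-b}/20$ and $\lambda(z)>2\lambda_{-t}(z)$ for all $t$. View $z$ as the set $\{(t,z_t)\}$. Consider a sunflower of $p\ge2$ critical points whose common part occupies the positions $I$.

Condition uniform $h$ on $h_t(z_t)=c_t$ for $t\in I$. The entries of $h$ on different petals are independent. Since $|\Sigma|^\tau\le2^n$, the event $\mathcal H$ has probability $\lambda_I\ge2^{-n-b}/20$.

Fix $t\notin I$. Each member $z$ satisfies $\lambda(z)\ge\frac32\lambda_I$ or $\lambda_{-t}(z)\le\frac34\lambda_I$. By Bayes' rule, conditioning on $\mathcal H$ changes the law of its petal by at least $2^{-n}/4$ in total variation. Pinsker's inequality and superadditivity of relative entropy give

$$p\,4^{-n}/8\le\ln(1/\lambda_I)\le5b.$$

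Thus $\tau p\le40\tau b\,4^n\le8^n$. By Lemma 3, there are at most $8^{n\tau}$ critical points.

*Step 4: their probability.* We have $\lambda(z)\le2^n\lambda_\emptyset$. The numbers $\gamma(\mathcal U)\lambda_\emptyset$ sum to 1 over transcripts. By (6) and Hölder's inequality, $z$ is critical with probability at most

$$8^{n\tau}e^{-9n\tau}2^n\sum_{\text{transcripts}}(\gamma(\mathcal U)\lambda_\emptyset)^{1-1/k}\le8^{n\tau}e^{-9n\tau}2^n2^{b/k}\le32e^{-9}.$$

The three contributions sum to less than $1/4$. ∎

We now embed this problem in a smooth function of $w\in\mathbb R^n$, $x_t\in\mathbb R^\ell$, and $y_t\in\mathbb R$, for $t\le\tau$. The total dimension is at most $3n$. Fix the following smooth maps:

- a bounded radial 1-Lipschitz map $\operatorname{sat}$, equal to the identity on the ball of radius 3, with a dimension-free bound on its second derivative;
- a function $\phi$ equal to 1 on $[0,\varrho]$ and 0 on $[2\varrho,\infty)$, with $\phi'<0$ in between;
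- a function $r$ into $[0,1]$, equal to 1 on $(-\infty,5/4]$ and 0 on $[3/2,\infty)$;
- a function $\chi$ into $[0,1]$, with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$.

Define

$$p_t=\sum_{c\in P_t}\phi(\|x_t-c\|),\qquad q_t=\sum_{c\in Q_t}\phi(\|x_t-c\|),\qquad H_t=\sum_{z\in\mathcal Z}\phi(\|w-z\|)h_t(z),$$

$$\omega_t=\chi\Big(\sum_{s<t}r(y_s)^2+(1-r(y_t))^2\Big).$$

The selectors $\omega_t$ have disjoint supports. Their gradients and Hessians are $O(1)$, because the argument $D$ of $\chi$ has a bounded diagonal Hessian and satisfies $\|\nabla D\|^2=O(D)$.

For a large constant $K$, put

$$\begin{aligned}F={}&K^2\sum_t\Big[\tfrac12(y_t^2+p_t^2+q_t^2)-\operatorname{sat}(y_t)(p_t+q_t)\Big]\\&+K\Big[\tfrac12\|w\|^2-k^{-1/2}\sum_{t,i}\omega_t\langle u_{i,t},\operatorname{sat}(w)\rangle\Big]+\sum_t\Big[\tfrac12\|x_t\|^2-\omega_t\langle H_t,\operatorname{sat}(x_t)\rangle\Big].\end{aligned}$$

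**Lemma 9.** *For a sufficiently large universal $K$ and inputs drawn from $\mathbb P$, the inequality $\|\nabla F\|\le1/K$ implies $\|x_t-c_t\|<2\varrho$ for all $t$.*

*Proof.* As in Carmon et al. (2020), we examine the first unfinished stage. Constants in $O(\cdot)$ do not depend on $K$.

We have $\partial_{y_t}F=K^2(y_t-\operatorname{sat}'(y_t)(p_t+q_t))+O(K)$, where the last term vanishes unless $y_t\in(5/4,3/2)$. Hence $|y_t|\le3$ and $e_t:=y_t-p_t-q_t=O(1/K)$. Moreover, $p_tq_t=\phi(\|x_t-c_t\|)^2$, and

$$\nabla_{x_t}F=-K^2\nabla(p_tq_t)-K^2e_t\nabla(p_t+q_t)+x_t-\omega_t\,D\!\operatorname{sat}(x_t)^\top H_t.\tag{7}$$

If $y_t\in[5/4,3/2]$, then $p_t=q_t\in[0.6,0.8]$. The first term of (7) then has norm $\Omega(K^2)$ and the others have norm $O(K)$, a contradiction. So no $y_t$ lies in this interval, and $K^2|e_t|\le1/K$ for all $t$.

Suppose that $t$ is the first index with $y_t<5/4$. Then $\omega_t=1$ and the other selectors vanish. From $\nabla_wF=K(w-D\!\operatorname{sat}(w)^\top z_t)+O(1)$, we get $\|w\|\le2$ and then $\|w-z_t\|\le\varrho$. Thus $H_t=c_t$.

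The first term of (7) equals $\lambda(x_t-c_t)$ with $\lambda\ge0$, and it vanishes unless $\|x_t-c_t\|\le2\varrho$. In either case we obtain $\|x_t\|\le2$, so (7) yields $(1+\lambda)\|x_t-c_t\|=O(1/K)$. Then $p_t=q_t=1$, contradicting $y_t<5/4$.

Therefore every $y_t$ exceeds $3/2$. This forces $p_t+q_t>1$ and hence $p_tq_t>0$. ∎

**Lemma 10.** *Let $d\ge CT\log(NT)$ and $n=\lfloor d/3\rfloor$. Let $S_1,\dots,S_{2k}$ be disjoint sets of size at least $s$, and suppose $\tau=\lfloor c\sqrt k\,sT/N\rfloor\ge1$. Let $S'_j\supseteq S_j$ be disjoint sets, possibly chosen at random independently of the input. Any protocol that is stopped when more than $kn\tau/6$ bits would cross $\bigcup_{j\le k}\partial S'_j$ succeeds with probability below $1/2$ on some admissible input.*

*Proof.* Since $\tau\le T$, the dimension assumption gives $\ell\tau\le n/4$. Each share is $z_t/\sqrt k$ plus a centered Gaussian with covariance at most $I/n$. All shares thus have norm at most 3, except with probability $k\tau e^{-n/2}\le0.01$.

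Write $F=F_0+\sum_{i=1}^kF_i$. Here $F_i$ contains the terms with $u_i$ and a $1/k$ fraction of the terms with $p_t$, and $F_0$ contains the rest. Each player can construct its own summand.

The first line of $F$ is separable across stages, and at most one selector is active at any point. So, for a universal $A$, the function $F_0$ is $A$-smooth, each $F_i$ is $A/\sqrt k$-smooth, and $F(0)-\inf F\le A\tau$.

Let $S_0=\bigcup_{j>k}S_j$, $L'=Ls\sqrt k/(AN)$, and $\lambda=K\varepsilon/L'$. For $0\le i\le k$, give each node of $S_i$ the function
$$\frac N{|S_i|}L'\lambda^2F_i(\cdot/\lambda),$$
and give all other nodes zero. Every local function is $L$-smooth. The initial gap is at most $A\tau K^2\varepsilon^2/L'$, which is at most $\Delta$ for small $c$.

Player $i\ge1$ simulates $S'_i$, and player 0 simulates the remaining nodes. By Lemma 9, a valid output determines every $c_t$. The simulation and announcement cost at most $kn\tau/2+k+1+n/4\le kn\tau$ bits. Lemma 8 bounds the average success probability by $1/4$, which proves the claim. ∎

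### C.2 Main Proof

*Proof of Theorem 1(a).* Lemma 7 bounds $B_{\min}$. In a disjoint family, consider the sets with sizes in $[s,2s)$, and sort their budgets as $b_1\le b_2\le\cdots$.

For $j\ge2$, apply Lemma 10 to the first $2\lfloor j/2\rfloor$ sets. For $j=1$, apply it to the first set and its complement. Using Lemma 7 when $\tau=0$, we obtain
$$b_j\ge c\,d\sqrt j\,sT/N.$$
This size class therefore contributes at most $C(dT)^{-2}\sum_j1/j$ to $\Phi(B)^2$. There are $O(\log N)$ classes. ∎

*Proof of the lower bound in Theorem 2.* Suppose a protocol uses at most $b$ bits in total. Take a family of $k'$ sets attaining $\Gamma$, and let $k=\lfloor k'/2\rfloor$.

Let $S'_j$ be the $\rho$-neighborhood of $S_j$, with $\rho$ uniform in $\{0,\dots,\lceil D/2\rceil-1\}$. These sets are disjoint, and each link is a boundary link for at most two values of $\rho$. The expected crossing traffic is thus at most $4b/D$.

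Stopping at $24b/D$ bits loses at most $1/6$ in success probability. Lemma 10 gives $b=\Omega(Dkd\tau)$, which is the claim when $\tau\ge1$.

If $\tau=0$, then $dT\Gamma=O(dDk')=O(dN)$, because $k'\lceil D/2\rceil\le N$. In that case, the family of singletons gives $b=\Omega(d\sqrt N\,T)=\Omega(dN)$. ∎

## D Proof of the Strongly Convex Lower Bound

Let $U_1,U_2$ be independent Haar matrices in $O(n)$, held by Alice and Bob. Fix a unit vector $e$, and define
$$W(u,v)=(U_2v,U_1u),\qquad x_t=W^t(e,0).$$
We write $\Pi_S$ for the orthogonal projection onto $S$.

### D.1 Useful Lemmas

**Lemma 11.** *Let $U$ be Haar. Let $y_1,\dots,y_r$, with $r\le n/2$, be orthogonal vectors of norm 0 or 1, and let $\dim S_j\le s$. If $(y_j,S_j)$ is determined by $Uy_1,\dots,Uy_{j-1}$, then*
$$\Pr\Big[\sum_j\|\Pi_{S_j}Uy_j\|^2\ge a\Big]\le e^{rs-na/8}.$$

*Proof.* Given the past, a nonzero $Uy_j$ is uniform on the unit sphere of a subspace of dimension $n'\ge n/2$. The $j$th summand $X$ is bounded by a beta variable whose moments are at most those of $\chi_s^2/n'$. Thus $\mathbb E[e^{nX/8}\mid\text{past}]\le2^{s/2}$. Multiply these bounds and apply Markov's inequality. ∎

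**Lemma 12.** *Let $k$ be sufficiently large and $n\ge k^{20}$. After $b=\lfloor nk/2000\rfloor$ bits, any vector $\hat x$ computed by Alice satisfies $|\langle\hat x,x_{2k}\rangle|\le k^{-3/2}\|\hat x\|$ with probability at least $0.9$.*

*Proof.* We use a subspace analogue of the density restoration of Göös et al. (2017). Assume that the protocol is deterministic and has exactly $b$ bits. Put

$$\eta=\frac1{8k^4},\quad M=\Big\lceil\frac k{100\eta^2}\Big\rceil,\quad m=Mk+1,\quad\Theta=M\eta^2,\quad\varsigma=\frac1{100(b+1)}.$$

*Step 1: probes.* A *probe* for Bob is a pair $(U,S)$ with $U\in O(n)$ and $\dim S\le m$. Its space is $\mathcal K=\operatorname{span}\{U(U_2U)^ie:0\le i<k\}$. It *fires* at a subspace $E$ if
$$\|\Pi_SU_2\Pi_{(E+\mathcal K)\ominus E}\|_F>\eta.$$
A *chain* is a sequence of probes, each firing at the sum of the preceding spaces. Alice's probes are defined in the same way, with $U_1$ in place of $U_2$ in the firing condition and $\mathcal K=\operatorname{span}\{(UU_1)^ie:0\le i<k\}$.

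For every transcript prefix, we assign to each $U_2$ a chain of length at most $M$, extending its chain for the previous prefix. Condition $U_2$ on the prefix. Suppose some fixed probe has probability above $\varsigma$ of firing at the end of a chain shorter than $M$. Append it on that event, and repeat.

Each repetition raises the expected length by more than $\varsigma$, so there are at most $M/\varsigma$ repetitions. None is needed initially, by Lemma 11 with $r=k$ and $s=m$. None is needed after Alice speaks, because the conditional law of $U_2$ is unchanged. Treat Alice symmetrically. Along a full transcript, each party's probes come from a fixed pool of size at most $bM/\varsigma$.

Let $E_s=E_s^A\oplus E_s^B$ be the sum of the chain spaces after $s$ bits. Then $E_0=0$, and each bit enlarges at most one of the two halves. Let $y_1,y_2,\dots$ be the Gram–Schmidt basis of $E_b$ in order of insertion, and set
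$$\theta_j=\|\Pi_{E_b+W\operatorname{span}(y_1,\dots,y_{j-1})}Wy_j\|^2.$$

*Step 2: a good event.* Fix $U_1$, a transcript, and a sequence of at most $M$ probes from Bob's pool. The resulting basis vectors are adaptive queries to $U_2$. By Lemma 11, each of the following has probability at most $e^{2m^2-n\Theta/8}$:

- the sequence is a chain of length $M$;
- its values $\theta_j$ sum to more than $\Theta$.

There are at most $2^b(1+bM/\varsigma)^M$ choices of transcript and sequence. Since $m^2=O(n)$ and $\Theta\ge k/100$, the union bound is $o(1)$ as $k\to\infty$. The same holds for Alice.

Given a prefix, the two inputs are independent. The true probe $(U_1,E_s^A)$ therefore fires at a short chain of Bob with probability at most $\varsigma$, and symmetrically for Alice. At $s=b$, we also include the first half of $\hat x$ in the subspace of Bob's probe.

With probability at least $0.9$, no true probe fires and

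$$\sum_j\theta_j\le2\Theta,\qquad\|\Pi_{E_s}W(I-\Pi_{E_s})x_t\|\le\eta\quad(s\le b,\ t<2k).\tag{8}$$

*Step 3: a recursion.* Put $\rho_t(s)=\|\Pi_{E_s}x_t\|^2$. By (8),

$$\rho_{t+1}(s)\le\|\Pi_{E_s}W\Pi_{E_s}x_t\|^2+2\eta\le\rho_t(s)+2\eta.\tag{9}$$

Greedily choose times $0=s_0<\dots<s_p=b$ so that each block either is a single bit or inserts vectors with total $\theta_j$ at most $1/2$. Two consecutive blocks have total above $1/2$, so $p\le8\Theta+1\le k/12+1$.

Consider a block with total at most $1/2$. Write $\Pi_{E_{s_i}}x_t=u+v$, with $u\in E_{s_{i-1}}$ and $v\perp E_{s_{i-1}}$. Projecting onto the larger space $E_b+WE_{s_{i-1}}$ gives $\|\Pi_{E_{s_i}}W(u+v)\|^2\le\|u\|^2+\frac12\|v\|^2$. Hence

$$\rho_{t+1}(s_i)\le\tfrac12\rho_t(s_{i-1})+\tfrac12\rho_t(s_i)+2\eta.$$

For a single-bit block, the same inequality holds for one parity of $t$, because then $\rho_t(s_i)=\rho_t(s_{i-1})$. Combining with (9), every block satisfies

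$$\rho_{t+2}(s_i)\le\tfrac12\rho_t(s_{i-1})+\tfrac12\rho_t(s_i)+4\eta.$$

Since $\rho_t(0)=0$, induction gives $\rho_{2t}(s_i)\le2^i(3/4)^t+4\eta t$. The final probe and (9) now yield

$$\langle\hat x,x_{2k}\rangle^2\le\big(2^p(3/4)^{k-1}+4\eta k\big)\|\hat x\|^2\le k^{-3}\|\hat x\|^2.\qquad∎$$

### D.2 Main Proof

*Proof of Theorem 3(a).* Let $\nu=\nu(S)$. By Lemma 7, we may assume that $\nu\kappa$ exceeds a large constant. Choose $q\in[1/2,1)$ with $q/(1-q)^2=\nu(\kappa-1)/2$. Set $n=\lfloor d/2\rfloor$ and $k=\lfloor1/(1-q)\rfloor=\Theta(\sqrt{\nu\kappa})$. Then $1/(1-q)\le\sqrt\kappa$ and $n\ge k^{20}$.

Alice simulates the side of the cut containing node 1, and Bob simulates the other side. Give every node $\frac\mu2\|x\|^2$, where $x=(u,v)$, with one dummy coordinate if $d$ is odd. Add $\frac{L-\mu}4\|v-U_1u\|^2$ at $|S|$ of Alice's nodes and $\frac{L-\mu}4\|u-U_2v\|^2$ at $|S|$ of Bob's nodes. All local Hessians have eigenvalues in $[\mu,L]$.

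Bob knows $W^\top x_0$. Since $\|(I-qW)x\|^2=(1-q)^2\|x\|^2+q\|x-Wx\|^2$, he can add an affine term so that

$$f(x)=\frac\mu{2(1-q)^2}\|(I-qW)x-x_0\|^2,\qquad x^\star=\sum_{t\ge0}q^tx_t.$$

By rescaling, we may take $\Delta=f(0)$. A valid output then satisfies $\|\hat x-x^\star\|\le\sqrt\delta/(1-q)\le0.01$, so $\|\hat x\|\le2k+1$.

Apply Lemma 11 to $U_2$ with $r=k^2$, $S_j=\operatorname{span}(e)$, and $a=k^{-4}$. With probability $1-o(1)$, we have $|\langle x_0,x_t\rangle|\le k^{-2}$ for $1\le t\le2k^2$. Because $W$ is orthogonal and $\sum_{t>2k^2}q^t=o(1)$,

$$\langle x^\star,x_{2k}\rangle\ge q^{2k}-o(1)\ge\tfrac1{16}-o(1).$$

A correct protocol thus has $\langle\hat x,x_{2k}\rangle\ge0.04$ and $\|\hat x\|\le2k+1$ with probability at least $2/3-o(1)$. For large $k$, Lemma 12 shows that this requires more than $\lfloor nk/2000\rfloor$ bits. Therefore $B(S)=\Omega(d\sqrt{\kappa\nu(S)})$. ∎
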